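# A contraction proof of the existence and uniqueness of the objective general index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sei's objective general index is a positively weighted sum of variates that is positively correlated with each of them. It rests on a theorem of Marshall and Olkin: for every positive definite matrix $S$, exactly one positive diagonal matrix $D$ makes all row sums of $DSD$ equal to one. We prove this theorem in a few lines by rearranging the equation into the fixed-point equation of a contraction. Existence, positivity and uniqueness are obtained together, without optimization, differentiation or convexity. One additional term extends the proof to strictly copositive, positive semi-definite matrices and arbitrary positive row sums.

**Keywords:** contraction, copositivity, diagonal scaling, general index, risk parity.

## 1 Introduction

Suppose that $n$ individuals are scored on $p$ variates and are to be ranked by a weighted total. One wants every weight to be positive, and the total to be positively correlated with every variate. The main result of Sei [12, Theorems 1 and 2] is that both requirements can be met whenever the covariance matrix $S$ is positive definite. The weight vector is the unique positive solution of

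$$
w_i\,(Sw)_i=1,\qquad i=1,\dots,p. \tag{1}
$$

The whole difficulty is to show that there is exactly one such solution, a fact due to Marshall and Olkin [10].

The usual proofs are variational. Sei minimizes a quadratic form with a logarithmic barrier, as is also done for risk parity portfolios (e.g. [13], [15]). In discrete geometry, one maximizes the product of the coordinates on an ellipsoid (e.g. [1, Proposition 1]). Either way, one shows that an extremum is attained in the open orthant, differentiates to obtain (1), and argues separately for uniqueness. O'Leary [11] instead constructs the solution through a differential equation.

In this paper, these three steps are replaced by one observation. If $c$ is the largest eigenvalue of $S$, then (1) can be written as

$$
cw_i-\frac1{w_i}=\bigl((cI-S)w\bigr)_i .
$$

The left side maps the positive orthant onto $\mathbb R^p$ and stretches distances by a factor of at least $c$. The right side is a linear map of norm less than $c$. The contraction principle therefore applies. This kind of splitting is classical for variational inequalities ([8], [9]). What we add is the remark that it gives a complete elementary proof of the scaling theorem, and a truncation that covers the singular case.

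Section 2 fixes the notation, and Section 3 contains the proof. The properties of the index are deduced in Section 4. Section 5 treats singular matrices and general row sums. Section 6 compares the argument with earlier ones. The appendix gives a short derivation of Sei's univariate Gaussian characterization, which is independent of the main theorem.

## 2 Two conditions on weights

Let $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ have centered columns, and put $S=X'X/n$, where the prime denotes transposition. Positive definite and positive semi-definite matrices are understood to be symmetric. Inequalities between vectors are coordinate-wise, $\mathbf 1_p=(1,\dots,1)'$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

A weight vector $w$ gives the index $g=Xw$, whose covariance with $x_i$ is $(Sw)_i$.

**Definition 1** ([12])**.** A rule $S\mapsto w(S)$ is *consistent* if it always gives $w>0$, and *covariance consistent* if it always gives $Sw>0$.

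Beyond elementary linear algebra, the main proof uses only the following fact.

**Contraction principle** ([2])**.** If a map $T$ of a Banach space into itself satisfies $\|T(u)-T(v)\|\le q\|u-v\|$ for all $u,v$, with a constant $q<1$, then $T$ has exactly one fixed point.

## 3 The bi-unit form by contraction

**Definition 2** ([12])**.** A positive definite matrix is *bi-unit* if each of its rows sums to one.

**Theorem 1** ([10]; [12], Theorem 1)**.** Let $S\in\mathbb R^{p\times p}$ be positive definite. Then exactly one vector $w>0$ makes $DSD$ bi-unit, where $D=\operatorname{diag}(w)$.

*Proof.* The matrix $DSD$ is positive definite for every $w>0$, so the condition to be met is (1). Let $c$ and $\lambda>0$ be the largest and smallest eigenvalues of $S$, and put

$$
A=cI-S,\qquad f(t)=ct-\frac1t\quad(t>0).
$$

Then $\|A\|=c-\lambda$, and for $w>0$ the equation (1) is equivalent to

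$$
f(w_i)=(Aw)_i,\qquad i=1,\dots,p. \tag{2}
$$

The function $f$ maps $(0,\infty)$ onto $\mathbb R$, and $|f(s)-f(t)|\ge c|s-t|$ because $-1/t$ is increasing. Hence it has an inverse $f^{-1}:\mathbb R\to(0,\infty)$ with Lipschitz constant $1/c$. The map $T:\mathbb R^p\to\mathbb R^p$ given by $T(w)_i=f^{-1}((Aw)_i)$ therefore satisfies

$$
\|T(u)-T(v)\|\le\frac1c\,\|A(u-v)\|\le\Bigl(1-\frac\lambda c\Bigr)\|u-v\|. \tag{3}
$$

So $T$ has exactly one fixed point, and its fixed points are precisely the positive solutions of (2). □

The proof is also an algorithm. Solving the quadratic equation $f(t)=a$ gives

$$
T(w)_i=\frac{a_i+\sqrt{a_i^2+4c}}{2c},\qquad a=cw-Sw .
$$

From any starting point in $\mathbb R^p$, each application of $T$ returns a positive vector. By (3), it multiplies the distance to the solution by at most $1-\lambda/c$.

## 4 The objective general index

**Definition 3** ([12])**.** For positive definite $S$, the vector $w$ of Theorem 1 is the *objective weight*, and $g=Xw$ is the *objective general index*.

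**Theorem 2** ([12], Theorem 2)**.** On positive definite covariance matrices, the objective weight is both consistent and covariance consistent.

*Proof.* Theorem 1 gives $w>0$, and then (1) gives $(Sw)_i=1/w_i>0$. □

## 5 Extension to multicollinearity and subjective importance

Sei also allows $S$ to be singular, and replaces $\mathbf 1_p$ by a vector $\nu>0$ expressing the importance of the variates.

**Definition 4.** A positive semi-definite matrix $S$ is *strictly copositive* if $u'Su>0$ for every non-zero $u\ge0$.

For singular $S$, the ratio in (3) equals one. However, the term $-1/t$ provides some additional stretching on each bounded interval, and the solutions are bounded. We therefore alter the equation only where it has no solution.

**Theorem 3** ([10]; [12], Theorem 3)**.** Let $S\in\mathbb R^{p\times p}$ be positive semi-definite and let $\nu>0$. Consider the equation $DSD\mathbf 1_p=\nu$ with $D=\operatorname{diag}(w)$, that is,

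$$
w_i(Sw)_i=\nu_i,\qquad i=1,\dots,p. \tag{4}
$$

It has exactly one solution $w>0$ if $S$ is strictly copositive, and no solution $w>0$ otherwise.

*Proof.* Suppose that $w>0$ solves (4), so that $Sw>0$. For non-zero $u\ge0$ we have $(Su)'w=u'Sw>0$. Thus $Su\ne0$, and semi-definiteness gives $u'Su>0$.

Conversely, let $S$ be strictly copositive. Let $m>0$ be the minimum of $u'Su$ over the compact set of non-negative unit vectors, and define $R>0$ by $mR^2=\sum_i\nu_i$. With $t_+=\max(t,0)$, consider

$$
w_i(Sw)_i=\nu_i-w_i(w_i-R)_+,\qquad i=1,\dots,p. \tag{5}
$$

Summing over $i$ shows that a positive solution of either (4) or (5) satisfies $m\|w\|^2\le w'Sw\le mR^2$, so that every $w_i\le R$. Hence (4) and (5) have the same positive solutions.

Let $c$ be the largest eigenvalue of $S$ and put $A=cI-S$, so that $\|A\|\le c$. For $w>0$, the equation (5) reads $f_i(w_i)=(Aw)_i$, where

$$
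f_i(t)=ct-\frac{\nu_i}{t}+(t-R)_+
$$

maps $(0,\infty)$ onto $\mathbb R$. Put $\delta=\min(1,\nu_1/R^2,\dots,\nu_p/R^2)$. Then

$$
f_i(t)-f_i(s)\ge(c+\delta)(t-s),\qquad 0<s<t.
$$

Indeed, on $(0,R]$ the second term of $f_i$ increases by $\nu_i(t-s)/(st)\ge\delta(t-s)$, and on $[R,\infty)$ the third increases by $t-s$. An interval containing $R$ is split there.

Thus $w\mapsto\bigl(f_i^{-1}((Aw)_i)\bigr)_{i=1}^p$ is a contraction of $\mathbb R^p$ with ratio at most $c/(c+\delta)$. Its fixed point is the only positive solution of (5), and hence of (4). □

## 6 Discussion

### 6.1 Relation to the variational proofs

The shortest earlier proofs known to us minimize

$$
\psi(w)=\tfrac12\,w'Sw-\sum_i\log w_i
$$

or solve the equivalent problem on an ellipsoid. They are already brief. The saving here is in the number of separate arguments and in the tools they require, as Table 1 shows.

Table 1: The steps in the proof of Theorem 1.

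| Task | Variational proof | Section 3 |
|---|---|---|
| Reformulation | Introduce $\psi$ and compute its gradient | Rearrange (1) as (2) |
| Existence | Control $\psi$ at infinity, then use compactness | Inequality (3) and the contraction principle |
| Positivity | Exclude the boundary of the orthant | Automatic, since $f^{-1}>0$ |
| Uniqueness | Strict convexity, or strict monotonicity of the gradient | No further step |

The existence step also proves that an explicit iteration converges, which in the variational approach needs its own analysis (e.g. [15, Theorem 4.2]). In Theorem 3 we use compactness once, to obtain the constant $m$. The variational proof needs the same constant.

The variational method keeps one advantage outside the scope of [12]. It gives existence for indefinite symmetric matrices whose quadratic form is positive on non-zero non-negative vectors. Our argument does not cover them.

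### 6.2 Relation to fixed-point methods

Turning a coercive problem into a contraction by means of $I-S/c$ is the device used by Lions and Stampacchia [8]. In the language of optimization, $T$ is a forward–backward step [9], and $f^{-1}$ is, up to scale, the known proximal map of the logarithmic barrier (see [3]). We use no theorem from that literature. In the general theory, the backward step requires an existence theorem of its own, whereas here it is a scalar quadratic equation.

The closest use of the contraction principle for (1) that we know is due to Labbé [7, Proposition 12]. It concerns uniqueness for matrices with non-negative entries and a relatively large diagonal. Fassino and Uberti [4] study a fixed-point map on the simplex, note that it need not be a contraction, and appeal to the scaling theorem in the covariance case. The coordinate descent methods of [6] and [12, Table 2] also solve scalar quadratic equations, obtained by separating the diagonal of $S$. Separating $cI$ instead yields a contraction for every positive definite matrix.

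## A Appendix: the Gaussian characterization

Sei's Theorem 4 concerns a continuous analogue of (1). The proof in [12] solves a nonlinear second-order equation and then examines the endpoints. Passing to the density shortens this, because the equation becomes a form of Stein's characterization of the normal law ([14], [5]). We claim no novelty for this idea.

The function $y$ below is integrable and centered, as it is in [12, equation (9)]. Let $\Phi$ be the standard normal distribution function.

**Theorem 4** ([12], Theorem 4)**.** Let $y:(0,1)\to\mathbb R$ be continuously differentiable and integrable, with $dy/dx>0$ and $\int_0^1y(x)\,dx=0$. Then

$$
\int_\xi^1y(x)\,dx=\Bigl(\frac{dy}{dx}(\xi)\Bigr)^{-1}\quad\text{for all }\xi\in(0,1) \tag{6}
$$

if and only if $y=\Phi^{-1}$.

*Proof.* Let $U$ be uniform on $(0,1)$. The variable $y(U)$ has a density $\rho$ that vanishes outside the open interval $J=y((0,1))$, and $\rho(y(\xi))$ is the right side of (6). Thus (6) says that

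$$
\rho(t)=\int_t^\infty s\rho(s)\,ds \tag{7}
$$

for $t\in J$. Outside $J$ both sides vanish, since $y(U)$ has mean zero. So (6) is equivalent to (7) on all of $\mathbb R$.

If (7) holds, then $\rho$ is continuous, and hence differentiable with $d\rho/dt=-t\rho$. It is therefore the standard normal density, and $y=\Phi^{-1}$. Conversely, that density satisfies (7). □
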